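# When to Override: A Threshold Proof That Causal Deferral Costs Are Coherent

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the guarantee of Ghoummaid and Shalit [2024] for policy learning with deferral under hidden confounding. It states that, given valid outcome bounds, the decision minimizing their loss on a sample is at least as good as both the expert's decision and a decision based on the bounds alone. We give a simpler proof, which replaces the original case analysis by one chain of implications. The loss minimizer overrides the expert when a lower bound crosses the midpoint of a certain interval, and the theorem holds because a midpoint lies between its endpoints. The same argument identifies when the improvement is strict. We also give a direct proof of the accompanying generalization bound. No result of the original paper is used.

## 1 Introduction

Treatment policies in medicine and social services are often learned from records of past human decisions. The people who made those decisions may have used information that was never recorded. The data then give only bounds on the effect of a treatment, and it can be better to return a case to the expert than to recommend an action.

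Ghoummaid and Shalit [2024] introduced a method for this setting, called CARED. It turns outcome bounds into costs for treating, not treating and deferring. Their central guarantee, Theorem 1, is that these costs are *coherent*: minimizing them on a sample does no worse than the expert or the policy that acts only when the bounds are conclusive, and sometimes does better than both. Their proof fixes the better treatment and handles the two baselines separately. It splits on whether the expert is right, and then on whether the outcome intervals overlap. The case of disjoint intervals needs a further two-case calculation.

In this paper we avoid these cases by asking only whether a policy *overrides* the expert. Let $y$ be the outcome of the expert's treatment and $u$ its upper bound. Let $\ell$ be the lower bound on the outcome of the other treatment. Then:

- overriding is harmless when $\ell\ge y$;
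- CARED overrides when $\ell>(y+u)/2$, up to ties;
- the policy based on the bounds overrides when $\ell>u$.

Since $y\le (y+u)/2\le u$, CARED makes every override that the bounds policy makes, and all its overrides are harmless. This is the coherence theorem.

The original paper has a second main theorem, a generalization bound. We prove it as well, uniformly over the policy class. That proof uses standard techniques, and our contribution is chiefly the proof of coherence.

## 2 Related work

The closest work is Ghoummaid and Shalit [2024], which contains the only earlier proof of coherence that we know. The method and the original theorem statements are theirs. The two cost comparisons we use also occur within their cases: their inequalities (20) and (23) rearrange to the two sides of the midpoint test. Our observation is that these form a single test, independent of which treatment is better, and that the bounds policy applies the same test at a higher threshold. This makes the rest of their analysis unnecessary.

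The surrogate loss and its consistency are due to Mozannar and Sontag [2020]. We reprove the part we need by the classical argument for Gibbs' inequality. Departing from a baseline only when the worst case favors doing so is a familiar principle of safe policy improvement [Petrik et al., 2016, Kallus and Zhou, 2018], and Kallus et al. [2019] derive the corresponding rule for treatment effect intervals. Stensrud et al. [2024] study rules that take the expert's intended action as input. Gao and Yin [2025] prove improvement guarantees for deferral under a different, propensity-weighted objective.

For generalization we follow the Rademacher approach [Bartlett and Mendelson, 2002]. Our contraction step is a sup-norm variant of the inequalities of Maurer [2016] and Cortes et al. [2016], proved by the replacement method of Meir and Zhang [2003].

## 3 Setup

Each unit has covariates $X$, real potential outcomes $Y(0),Y(1)$, and a treatment $A\in\{0,1\}$ chosen by the expert. Larger outcomes are preferred. The data are $n$ independent copies $z_i=(x_i,a_i,y_i)$ of $Z=(X,A,Y)$, where $Y=Y(A)$.

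The **conditional average potential outcome (CAPO)** of treatment $t$ is $\mathbb E[Y(t)\mid X=x]$. In the marginal sensitivity model [Tan, 2006] it is a weighted average of observable outcomes, with weights known only up to a range. We write $Q(x)\in\mathbb R^4$ for the resulting sharp upper and lower bounds on the two CAPOs, and $\hat Q(x)$ for an estimate. At a fixed $x$, we abbreviate the entries of $\hat Q(x)$ as

$$\ell_t=\hat Y^-(x,t),\qquad u_t=\hat Y^+(x,t),\qquad t\in\{0,1\}.$$

A **policy** selects an option in $\{0,1,\perp\}$. The option $\perp$ defers to the expert, so $Y(\perp)=Y(a)=y$ on a sample $z=(x,a,y)$. Throughout, $b=1-a$ is the treatment the expert did not choose. A policy **overrides** if it selects $b$. Its outcome is $Y(b)$ if it overrides and $y$ otherwise.

## 4 Baseline Policies

**Expert Policy:** $\pi_{\mathrm{exp}}$ selects $a$.

**Bounds Policy:**

$$\pi_{\mathrm{bounds}}(x)=\begin{cases}1&\text{if }\ell_1>u_0,\\ 0&\text{if }\ell_0>u_1,\\ \perp&\text{otherwise.}\end{cases}\tag{1}$$

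## 5 Method

We recall the objective of CARED in 5.1 and its costs in 5.2.

### 5.1 Joint objective

A policy is represented by three real scores $\pi_j(x)$, for $j\in\{0,1,\perp\}$, and selects an option with the highest score. Given costs $c(j)$, the loss is

$$L_{CE}(\pi,z;\hat Q)=-\sum_j w_j\log p_j,\qquad w_j=\max_k c(k)-c(j),\qquad p_j=\frac{e^{\pi_j(x)}}{\sum_k e^{\pi_k(x)}}.\tag{2}$$

One weight is always zero, so the infimum need not be attained at finite scores. By a *minimizer at $z$* we mean a minimizing $p$ in the closed probability simplex, with $0\log0=0$. It selects an option with the largest $p_j$, and ties may be broken arbitrarily.

### 5.2 Action Costs

The original algorithm and coherence proof use the *conservative* costs

$$c(t)=u_{1-t}-\ell_t\quad(t=0,1),\qquad c(\perp)=\ell_b-y.\tag{3}$$

Appendix A illustrates these costs by examples.

## 6 Theoretical Guarantees

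In 6.1 we pass from the loss to the costs. In 6.2 we state coherence, and in 6.3 the generalization bound. The proofs are in Appendix B.

### 6.1 Consistency

**Lemma 1.** *Every minimizer of (2) at $z$ selects an option of least cost. So do all but finitely many terms of any minimizing sequence of finite scores.*

### 6.2 Costs Are Coherent

**Definition 1** (Bound validity)**.** The bounds $\hat Q(x)$ are *valid* for a sample if $\ell_t\le Y(t)\le u_t$ for $t=0,1$.

**Theorem 1** (Costs are coherent)**.** *Suppose $\hat Q(x)$ is valid for the sample $z=(x,a,y)$, and let $\tilde\pi$ minimize (2) at $z$. Then*

$$Y(\tilde\pi(x))\ \ge\ \max\{Y(\pi_{\mathrm{exp}}(x)),\,Y(\pi_{\mathrm{bounds}}(x))\}.\tag{4}$$

*Moreover, with $\theta=(y+u_a)/2$, the inequality is strict if*

$$\theta<\ell_b\le u_a,\tag{5}$$

*and it is strict only if $\theta\le\ell_b\le u_a$. In particular, if validity and (5) hold together with positive probability, each sample has positive probability of strict improvement.*

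The original statement asserts strictness under technical conditions that it does not list. Condition (5) makes them explicit, and it is necessary as well as sufficient apart from the tie $\ell_b=\theta$.

### 6.3 Generalization Bound

Let $\Pi$ be a policy class, and write $s_\pi(x)\in\mathbb R^3$ for the score vector of $\pi$. Define

$$L_D(\pi;Q)=\mathbb E\,L_{CE}(\pi,Z;Q),\qquad L_S(\pi;\hat Q)=\frac1n\sum_iL_{CE}(\pi,z_i;\hat Q),$$

$$\mathcal R_n(\Pi)=\mathbb E\sup_{\pi\in\Pi}\frac1n\sum_i\langle\varepsilon_i,s_\pi(x_i)\rangle,$$

where the $\varepsilon_i$ are independent and uniform on $\{\pm1\}^3$. This complexity is nonnegative and at most the sum of the Rademacher complexities of the three score classes. As usual, suprema are taken to be measurable.

**Assumption 1** (Boundedness)**.** There are $C_\pi,C_Y>0$ such that $|\pi_j|\le C_\pi$ for all $\pi\in\Pi$ and all $j$, and $|Y|\le C_Y$. The entries of $Q$ then also lie in $[-C_Y,C_Y]$.

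**Assumption 2** (Policy class)**.** $\mathcal R_n(\Pi)=O(n^{-1/2})$.

**Assumption 3** (Estimation rate)**.** For some $0<r<2$, each entry of $\hat Q-Q$ has $L_2$ norm $O_p(n^{-1/(2+r)})$. The norm is either the empirical norm on the sample, or the population norm with $\hat Q$ independent of the sample.

The independence is implicit in the original proof, which treats $\hat Q$ as fixed. It cannot be dropped (Appendix A.3).

**Theorem 2** (Generalization Bound)**.** *Put $B=2C_\pi+\log3$ and $D_n=\frac1n\sum_i\|\hat Q(x_i)-Q(x_i)\|_\infty$, and let $0<\delta<1$. Under Assumption 1, with probability at least $1-\delta$, every $\pi\in\Pi$ satisfies*

$$L_D(\pi;Q)-L_S(\pi;\hat Q)\le 32C_Y\mathcal R_n(\Pi)+8BC_Y\sqrt{\frac{\log(1/\delta)}{2n}}+12BD_n.\tag{6}$$

*Under Assumptions 1–3, there is a constant $C>0$, independent of $n$ and $\pi$, such that with probability at least $1-\delta$, every $\pi\in\Pi$ satisfies*

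$$L_D(\pi;Q)-L_S(\pi;\hat Q)\le2\mathcal R_n(\Pi)+24C_\pi\left(C_Y\sqrt{\frac{2\log(4/\delta)}{n}}+Cn^{-1/(2+r)}\right).\tag{7}$$

Inequality (7) is the bound stated by Ghoummaid and Shalit [2024]. Its constant $C$ depends on $\delta$ and on the constants in the assumptions. Inequality (6) has no unspecified constant.

## 7 Discussion

On a single sample, the conservative costs amount to a threshold test on $\ell_b$. Coherence uses only that the threshold lies in $[y,u_a]$. The lower endpoint gives the comparison with the expert, and the upper endpoint gives the comparison with the bounds policy. Any other threshold in this interval would also be coherent.

**Limitations and future work** Theorem 1 has the same scope as the original. Validity concerns the realized potential outcomes, which is more demanding than covering their conditional means. The loss is also minimized sample by sample, so the minimizer may depend on $a$ and $y$. The conclusion can fail for the minimizer of the expected loss (Appendix A.2). It would be useful to find natural conditions under which it holds there too.

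## A Action Costs

These examples mark the scope of the theorems and are not used in the proofs. In each, $A$ is a fair coin independent of everything else.

### A.1 Strict improvement

Take $[\ell_0,u_0]=[1,5]$ and $[\ell_1,u_1]=[4,9]$, as in an example of the original paper, and let each $Y(t)$ be uniform on its interval. Condition (5) holds exactly when $a=0$ and $y<3$. This has probability $1/4$.

### A.2 Minimizing the expected loss

Let $X$ be constant, $Y(t)=t$, $[\ell_0,u_0]=[-4,0]$ and $\ell_1=u_1=1$. These bounds are valid. The expected weights of the options $0,1,\perp$ are $0,6,7$, so the minimizer of the expected loss defers and has mean outcome $1/2$. The bounds policy has outcome $1$.

### A.3 Estimated costs

Let $X$ be uniform on $[0,1]$ and $Y(t)=t$, so that both true bounds for treatment $t$ equal $t$. Let $\Pi$ contain only the zero score function. Then $\mathcal R_n(\Pi)=0$ and $L_{CE}(\pi,z;Q)=(2+2a)\log3$.

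Let $\hat Q$ agree with $Q$ except at each sample point $x_i$, where all four entries equal $y_i$. Its population error is zero, yet $L_S(\pi;\hat Q)=0$ and $L_D(\pi;Q)=3\log3$. A population rate alone therefore does not give (7) when $\hat Q$ depends on the sample.

Now take $\hat Q=Q$. The left side of (7) is at least $(\log 3)/n$ with probability at least $1/4$, while $C_\pi$ may be chosen arbitrarily small. Hence $C$ must be allowed to depend on $C_\pi$.

## B Proof of Main Theorems

### B.1 Consistency

*Proof of Lemma 1.* Let $W=\sum_jw_j$. If $W=0$, all options have the same cost. Otherwise put $q=w/W$ and $F(p)=-\sum_jw_j\log p_j$. When $F(p)$ is finite, the inequality $\log v\le v-1$ gives

$$F(q)-F(p)=W\sum_{q_j>0}q_j\log\frac{p_j}{q_j}\le W\sum_{q_j>0}(p_j-q_j)\le0,$$

with equality only for $p=q$. So $q$ is the unique minimizer, and its largest entries are those of least cost. As $F$ is continuous from the compact simplex to $[0,\infty]$, every minimizing sequence converges to $q$. This gives the second claim. □

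### B.2 Costs Are Coherent

*Proof of Theorem 1.* By (3) and validity,

$$c(\perp)=\ell_b-y\le u_b-\ell_a=c(a),\qquad c(\perp)-c(b)=2(\ell_b-\theta).$$

Thus $b$ is the only cheapest option if $\ell_b>\theta$, and is not a cheapest option if $\ell_b<\theta$. Since $y\le\theta\le u_a$ and $Y(b)\ge\ell_b$, Lemma 1 gives

$$\pi_{\mathrm{bounds}}\text{ overrides}\iff\ell_b>u_a\implies\ell_b>\theta\implies\tilde\pi\text{ overrides}\implies\ell_b\ge\theta\implies Y(b)\ge y.$$

If $\tilde\pi$ does not override, neither baseline does, and all three outcomes equal $y$. If it does, it receives the larger potential outcome. This proves (4).

Under (5), only $\tilde\pi$ overrides, and $Y(b)\ge\ell_b>\theta\ge y$, so (4) is strict. Conversely, strictness requires that $\tilde\pi$ override and $\pi_{\mathrm{bounds}}$ not override, which forces $\theta\le\ell_b\le u_a$. □

### B.3 Generalization Bound

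We use one published result, the bounded differences inequality [McDiarmid, 1989]. If a function $G$ of $n$ independent variables changes by at most $M/n$ when any one variable is changed, then with probability at least $1-\delta$,

$$G\le\mathbb EG+M\sqrt{\log(1/\delta)/(2n)}.$$

Below, the $\sigma_i$ are independent uniform signs.

**Lemma 2** (Contraction)**.** *Let $f_i:T\to\mathbb R$ and $g_i:T\to\mathbb R^3$, for $i\le n$, be bounded functions with $|f_i(t)-f_i(t')|\le\|g_i(t)-g_i(t')\|_\infty$ for all $t,t'\in T$. Then*

$$\mathbb E\sup_t\sum_i\sigma_if_i(t)\le\mathbb E\sup_t\sum_i\langle\varepsilon_i,g_i(t)\rangle.$$

*Proof.* We replace one summand at a time, conditioning on the others. It suffices to show that $\mathbb E\sup(h+\sigma f)\le\mathbb E\sup(h+\langle\varepsilon,g\rangle)$ for one pair $f,g$ and any bounded $h$.

Fix $t,t'$, and let coordinate $j$ attain $\|g(t)-g(t')\|_\infty$. Order the two points by coordinate $j$ of $g$, breaking a tie arbitrarily. Let $\tau$ be the higher point if coordinate $j$ of $\varepsilon$ is $+1$, and the lower point otherwise. The other two signs are independent of $\tau$, so

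$$\begin{aligned}\mathbb E\sup(h+\langle\varepsilon,g\rangle)&\ge\mathbb E\big[h(\tau)+\langle\varepsilon,g(\tau)\rangle\big]\\&=\tfrac12\big(h(t)+h(t')+\|g(t)-g(t')\|_\infty\big)\\&\ge\tfrac12(h+f)(t)+\tfrac12(h-f)(t').\end{aligned}$$

Take the supremum over $t$ and $t'$. □

*Proof of Theorem 2.* Assumption 1 gives $0\le-\log p_j\le B$. Changing each bound by at most $d$ changes each cost by at most $2d$, each weight by at most $4d$, and the loss by at most $12Bd$. Hence

$$L_D(\pi;Q)-L_S(\pi;\hat Q)\le G+12BD_n,\qquad G=\sup_{\pi\in\Pi}\big(L_D(\pi;Q)-L_S(\pi;Q)\big).$$

The weights computed from $Q$ lie in $[0,4C_Y]$ and one of them is zero, so their sum $W$ is at most $8C_Y$. The loss therefore lies in $[0,8BC_Y]$. Its gradient in the scores is $Wp-w$, whose entries have absolute sum at most $16C_Y$. So the loss is $16C_Y$-Lipschitz in the scores for the sup norm.

Let $z_1',\dots,z_n'$ be an independent copy of the sample. Jensen's inequality and the exchangeability of each pair $z_i,z_i'$ give the first line below. Lemma 2, applied conditionally on the sample with $g_i(\pi)=16C_Ys_\pi(x_i)$, gives the last inequality:

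$$\begin{aligned}\mathbb EG&\le\mathbb E\sup_\pi\frac1n\sum_i\sigma_i\big(L_{CE}(\pi,z_i';Q)-L_{CE}(\pi,z_i;Q)\big)\\&\le2\,\mathbb E\sup_\pi\frac1n\sum_i\sigma_iL_{CE}(\pi,z_i;Q)\ \le\ 32C_Y\mathcal R_n(\Pi).\end{aligned}$$

The bounded differences inequality with $M=8BC_Y$ now yields (6).

For (7), write $\rho_n=n^{-1/(2+r)}\ge n^{-1/2}$, and let $e_n=O_p(\rho_n)$ be the sum of the four $L_2$ errors in Assumption 3. By Cauchy–Schwarz, $D_n\le e_n$ for the empirical norm, and $\mathbb E[D_n\mid\hat Q]\le e_n$ for the population norm. So $D_n=O_p(\rho_n)$, using the conditional Markov inequality in the second case.

Choose $K$ with $\mathbb P(D_n>K\rho_n)\le\delta/2$ for all $n$, and apply (6) with $\delta/2$ in place of $\delta$. By Assumption 2, with probability at least $1-\delta$ the left side of (7) is at most $K'\rho_n$ for all $\pi$, where $K'>0$ does not depend on $n$. Take $C=K'/(24C_\pi)$. The other terms on the right of (7) are nonnegative, so (7) follows. □
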